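\documentclass[aps,raggedbottom,nobalancelastpage,amssymb,nofootinbib]{revtex4}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the generalized second law in the Glosten-Milgrom model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Carmier's finite-horizon bound for the Glosten-Milgrom model with a binary
asset value and a fraction $0<\nu<1$ of informed traders: their expected gain is at most the market
temperature times the information revealed by the orders. The proof differentiates the information
in one order twice with respect to its accuracy. This produces the market maker's mean-square error,
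which visibly decreases with the accuracy. The same calculation shows that the expected gain is at
least $1-\nu^2$ times the bound, so the bound becomes tight as $\nu\to0$, uniformly in the horizon.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Touzo, Marsili and Zagier \cite{Touzo} showed that the binary Glosten-Milgrom market \cite{GM}
behaves like an information engine. For such an engine, the generalized second law limits the average
work per cycle to the temperature times the information gained by measurement \cite{IT}. They assigned
a temperature $T$ to the market and proved, through an analysis of infinite series, that the total
expected gain of informed traders is at most $T$ times the entropy of the asset value $Y$.
Carmier \cite{Carmier} then established the law at every finite horizon,
$\E[G_n]\leq TI(Y;X_{1:n})$, where $G_n$ is the gain from the first $n$ orders $X_{1:n}$.
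Our purpose is to prove this theorem more simply.

Carmier's proof is the only one we know of. It reduces the theorem to a single trade, fixes the accuracy
of the order, and varies the probability of a buy. The resulting inequality is settled with the first
four derivatives of the binary entropy and three nested monotonicity arguments. We keep the reduction
to a single trade, but we fix the market maker's belief and vary the accuracy. Only the second
derivative of the entropy is then needed, and the only monotonicity used is that of $t(1-t)$ on
$[1/2,1]$.

The idea of varying the noise comes from Guo, Shamai and Verd\'u \cite{GSV}. They showed that in a
Gaussian channel the derivative of mutual information with respect to the signal-to-noise ratio is half
the minimum mean-square error. Palomar and Verd\'u \cite{PV} gave derivative formulas for general
channels, and Ordentlich and Shayevitz \cite{OS} bounded the output entropy of a binary symmetric
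channel in terms of mean-square prediction errors. Our proof uses none of these results.

Section \ref{sec:result} describes the model and states the theorem. Section \ref{sec:proof} proves it:
subsection \ref{subsec:Bayes} computes the gain and the information for one trade, and subsection
\ref{subsec:entropy} compares them. Section \ref{sec:Num} gives a few numerical values, and section
\ref{sec:Concl} interprets the argument.

\section{Notations and main result}
\label{sec:result}

The asset has value $Y\in\{0,1\}$, with $\mathbb{P}(Y=1)=\theta$. At step $i$ one trader buys ($X_i=1$)
or sells ($X_i=0$). With probability $\nu$ the trader is informed ($U_i=1$) and submits $X_i=Y$.
Otherwise ($U_i=0$) the order is a fair coin toss. The value $Y$, the types $U_i$ and the coins are
mutually independent. Given $Y$, the orders are therefore independent, and each equals $Y$ with
probability $q=(1+\nu)/2$. We call $q$ the accuracy of an order.

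Having seen the orders $x_{1:i-1}$, the market maker quotes the ask $a_i=\E[Y|x_{1:i-1},X_i=1]$ and the
bid $b_i=\E[Y|x_{1:i-1},X_i=0]$. The informed traders' payoff at step $i$ and their gain up to time $n$
are
\begin{equation}
\mu_i=U_i\big(b_i(1-Y)+(1-a_i)Y\big),\qquad G_n=\sum_{i=1}^n\mu_i .
\end{equation}
Entropy $H$ and mutual information $I$ use natural logarithms. The market temperature of \cite{Touzo} is
\begin{equation}
T=\left(q\log\frac{q}{1-q}\right)^{-1}
 =\left(\frac{1+\nu}{2}\log\frac{1+\nu}{1-\nu}\right)^{-1}.
\end{equation}

\begin{theorem}
\label{th}
For $0<\nu<1$, $0\leq\theta\leq1$ and $n\geq1$,
\begin{equation}
\label{eq:main}
\boxed{(1-\nu^2)\,TI(Y;X_{1:n})\;\leq\;\E[G_n]\;\leq\;TI(Y;X_{1:n})}
\end{equation}
If $0<\theta<1$, the gap $TI(Y;X_{1:n})-\E[G_n]$ is strictly positive and increases with $n$.
\end{theorem}

The upper bound is Theorem 1 of \cite{Carmier}. The other assertions give a precise form of its equality
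clause. For $0<\theta<1$, equality fails at every $\nu\in(0,1)$, while the ratio of the gain to the bound
tends to $1$ as $\nu\to0$, uniformly in $n$ and $\theta$. There is nothing to prove at the endpoints.
At $\nu=1$ every trade takes place at the price $Y$, so the gain and the temperature both vanish.
At $\nu=0$ the temperature is infinite, and the statement is understood as the limit just described.

Letting $n\to\infty$ recovers the bound of \cite{Touzo} and its tightness as $\nu\to0$.

\begin{corollary}
Let $0<\nu<1$, $0<\theta<1$ and $G=\lim_n G_n$. Then $(1-\nu^2)\,TH(Y)\leq\E[G]<TH(Y)$.
\end{corollary}
\begin{proof}
Since $\mu_i\geq0$, monotone convergence gives $\E[G_n]\to\E[G]$. As $q>1/2$, a majority vote among the
first $n$ orders recovers $Y$ with probability tending to $1$. Fano's inequality \cite{Cover} then gives
$H(Y|X_{1:n})\to0$, that is, $I(Y;X_{1:n})\to H(Y)$. Pass to the limit in Eq.~(\ref{eq:main}). The upper
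bound stays strict because the gap increases with $n$.
\end{proof}

\section{Proof}
\label{sec:proof}

If $\theta\in\{0,1\}$, every term of Eq.~(\ref{eq:main}) is zero. From now on $0<\theta<1$ and $0<\nu<1$.
As in \cite{Carmier}, it is enough to treat one trade.

\begin{lemma}[L1]
\label{l1}
For every $i\geq1$ and every history $x_{1:i-1}$,
\begin{equation}
(1-\nu^2)\,TI(Y;X_i|x_{1:i-1})\;\leq\;\E[\mu_i|x_{1:i-1}]\;<\;TI(Y;X_i|x_{1:i-1}).
\end{equation}
\end{lemma}

Indeed, average over histories and sum over $i\leq n$. The chain rule
$I(Y;X_{1:n})=\sum_{i=1}^nI(Y;X_i|X_{1:i-1})$ \cite{Cover} gives Eq.~(\ref{eq:main}), and each step adds
a positive amount to the gap. Thus Theorem \ref{th} follows from Lemma \ref{l1}, which we now prove.

\subsection{Bayesian inference}
\label{subsec:Bayes}

Fix a history and put $p=\mathbb{P}(Y=1|x_{1:i-1})$. Every history is possible under both values of $Y$,
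so $0<p<1$. Write
\[
v(x)=x(1-x),\qquad h(x)=-x\log x-(1-x)\log(1-x),
\]
and note that $h''=-1/v$. An order of accuracy $t\in[1/2,1)$ would be a buy with probability
$z_t=tp+(1-t)(1-p)$. With $p$ held fixed, define
\begin{equation}
J(t)=h(z_t)-h(t),\qquad M(t)=\frac{v(p)\,v(t)}{v(z_t)},\qquad D(t)=(2t-1)\log\frac{t}{1-t}.
\end{equation}
In these terms, the one-step formulas of \cite{Carmier} read as follows.

\begin{proposition}[P1]
\label{p1}
$I(Y;X_i|x_{1:i-1})=J(q)$ and $\E[\mu_i|x_{1:i-1}]=T\,M(q)\,D(q)$.
\end{proposition}
\begin{proof}
Given the history, $X_i$ has entropy $h(z_q)$. Given $Y$ as well, it has entropy $h(q)$. This proves the
first formula. By Bayes' rule, $b_i=(1-q)p/(1-z_q)$ and $1-a_i=(1-q)(1-p)/z_q$. Since $U_i$ is
independent of $(Y,X_{1:i-1})$,
\begin{equation}
\label{eq:payoff}
\E[\mu_i|x_{1:i-1}]=\nu\big(b_i(1-p)+(1-a_i)p\big)
=\nu(1-q)\,v(p)\left(\frac1{1-z_q}+\frac1{z_q}\right)=\frac{\nu}{q}\,M(q).
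\end{equation}
Finally, $\nu/q=TD(q)$ by the definition of $T$.
\end{proof}

\subsection{Entropic inequality}
\label{subsec:entropy}

\begin{lemma}[L2]
\label{l2}
For $0<p<1$ and $1/2<q<1$,
\begin{equation}
\label{eq:sandwich}
M(q)\,D(q)\;<\;J(q)\;<\;v(p)\,D(q).
\end{equation}
\end{lemma}
\begin{proof}
From $2z_t-1=(2p-1)(2t-1)$ and $4v(x)=1-(2x-1)^2$ we get
\begin{equation}
\label{eq:var}
v(z_t)=v(p)+(2p-1)^2v(t).
\end{equation}
Differentiate twice in $t$, using $dz_t/dt=2p-1$ and Eq.~(\ref{eq:var}):
\begin{equation}
\label{eq:key}
J''(t)=\frac1{v(t)}-\frac{(2p-1)^2}{v(z_t)}=\frac{M(t)}{v(t)^2},
\qquad
D''(t)=\frac4{v(t)}+\frac{(2t-1)^2}{v(t)^2}=\frac1{v(t)^2}.
\end{equation}
Hence $J''=MD''$, with $D''>0$. Eq.~(\ref{eq:var}) also says that $1/M(t)=1/v(t)+(2p-1)^2/v(p)$.
So $M$, like $v$, is strictly decreasing on $[1/2,1)$. As $M(1/2)=v(p)$,
\begin{equation}
M(q)\,D''(t)\;<\;J''(t)\;<\;v(p)\,D''(t)\qquad\text{for }1/2<t<q.
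\end{equation}
Now $J$ and $J'$ vanish at $t=1/2$, because $z_{1/2}=1/2$ and $h'(1/2)=0$. So do $D$ and $D'$, because
both factors of $D$ vanish there. Integrating twice from $1/2$ gives Eq.~(\ref{eq:sandwich}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l1}]
By Proposition \ref{p1}, the upper bound is the left inequality of Eq.~(\ref{eq:sandwich}) multiplied by
$T$. For the lower bound, $v(z_q)\leq1/4$ gives $M(q)\geq4v(q)v(p)=(1-\nu^2)v(p)$. The right inequality
of Eq.~(\ref{eq:sandwich}) then yields $M(q)D(q)\geq(1-\nu^2)J(q)$, and we multiply by $T$ again.
\end{proof}

This completes the proof of Theorem \ref{th}.

\section{Numerical results}
\label{sec:Num}

As an illustration, take $\theta=1/2$ and $n=1$. Then $\E[G_1]=\nu(1-\nu)/2$ and
$I(Y;X_1)=\log2-h(q)$, and the three terms of Eq.~(\ref{eq:main}) take the following values.
\begin{center}
\begin{tabular}{c|ccc}
$\quad\nu\quad$ & $\quad(1-\nu^2)\,TI(Y;X_1)\quad$ & $\quad\E[G_1]\quad$ & $\quad TI(Y;X_1)\quad$\\
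\hline
0.2 & 0.0795 & 0.0800 & 0.0828\\
0.5 & 0.1191 & 0.1250 & 0.1588\\
0.8 & 0.0670 & 0.0800 & 0.1861
\end{tabular}
\end{center}

\section{Discussion}
\label{sec:Concl}

The logical structure of the proof is
\[
(\mathrm{P1}\ \text{and}\ \mathrm{L2})\;\Rightarrow\;\mathrm{L1}\;\Rightarrow\;\text{Theorem}
\;\Rightarrow\;\text{Corollary}.
\]
The reduction to one trade and the formulas in P1 are Carmier's. The simplification is the proof of L2,
where the identity $J''=MD''$ replaces Propositions 3 and 4 of \cite{Carmier} and also settles the
equality clause.

The functions in this identity have plain meanings. For an order of accuracy $t$, $J$ is the information
it carries about $Y$, and $D$ is the Kullback-Leibler divergence between its laws under $Y=1$ and $Y=0$.
The function $M$ is the mean-square error of the price after the order. Indeed, at $t=q$ Bayes' rule gives
\[
z_q\,v(a_i)+(1-z_q)\,v(b_i)=v(p)\,v(q)\left(\frac1{z_q}+\frac1{1-z_q}\right)=M(q).
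\]
By Eq.~(\ref{eq:key}), $J(q)/D(q)$ is a weighted average of this error over all accuracies between $1/2$
and $q$. The informed trader is paid according to the error at accuracy $q$, which is the smallest of
them. This is why the second law holds. As $\nu\to0$ the range of accuracies shrinks to a point, and the
bound saturates.

For a binary value observed in Gaussian noise, the formula of \cite{GSV} reads $J'=MD'$ with the same
meanings. Eq.~(\ref{eq:key}) is a second-order counterpart for the binary symmetric channel. It is
elementary enough that it may have been noticed in other settings. The right inequality of
Eq.~(\ref{eq:sandwich}), which is not needed for Carmier's upper bound, is equivalent to the known fact
that lautum information dominates mutual information on this channel \cite{Lautum}.

The same picture bounds the gap additively. Let $V_i=\E[\mathrm{Var}(Y|X_{1:i})]$, with
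$V_0=\theta(1-\theta)$. Averaging Eqs.~(\ref{eq:payoff}) and (\ref{eq:sandwich}) over histories gives
\[
\E[\mu_i]=\frac{\nu}{q}\,V_i\;\leq\;TI(Y;X_i|X_{1:i-1})\;\leq\;\frac{\nu}{q}\,V_{i-1}.
\]
The differences telescope, so for $0<\nu<1$ and every $n$,
\begin{equation}
0\;\leq\;TI(Y;X_{1:n})-\E[G_n]\;\leq\;\frac{\nu}{q}\,(V_0-V_n)\;\leq\;2\nu\,\theta(1-\theta).
\end{equation}
For a bound that holds at all horizons this is the right order in $\nu$: by the expansion in Eq.~(33) of
\cite{Touzo}, the infinite-horizon gap is asymptotic to $\frac53\nu\,\theta(1-\theta)$ as $\nu\to0$.

\end{document}
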